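# EMPIRICAL LIKELIHOOD WHEN THE NUISANCE RATE IS UNKNOWN: THE PRICE OF HONEST TESTS IN CONDITIONAL LIKELIHOOD MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Inference after machine learning assumes a convergence rate that is rarely known. We study one-sided tests of a scalar parameter in smooth conditional likelihood models with a nuisance function. A test must keep its level whenever the sup norm error of the nuisance estimate is at most $n^{-a_0}$, or merely $1/\log n$. It is judged by its worst local power when the error is at most $n^{-a}$, where $a\ge a_0$. Outside boundary values of the exponents, we derive a power envelope. Its information is the squared distance from the score to a convex cone of higher order nuisance derivatives, whose last order may enter with one sign only. Under a rank condition and positive information, a cross-fitted empirical likelihood ratio with one inequality constraint attains the envelope. A data driven version attains it without knowing $a$, if the error has a polynomial order in a prespecified range. Given a polynomially consistent pilot, the same envelope is sharp for nested Hölder classes. In a Gaussian partially linear model with known variances, giving up the $n^{-1/4}$ assumption costs an accurate learner exactly half of the information.

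## 1. INTRODUCTION

Qiu's Wilks theorem for cross-fitted empirical likelihood, like the Wald theory of Chernozhukov et al. (2018), typically needs nuisance estimates that converge faster than $n^{-1/4}$. That paper ends by asking for results that tolerate slower estimates. Scores that are orthogonal to order $q$ lower the threshold to $n^{-1/(2q+2)}$ (Mackey et al., 2018; Bonhomme, Jochmans and Weidner, 2026). But $q$ must then be matched to a rate that the researcher does not know. An order that is too low invalidates the test, and one that is too high wastes information. Bonhomme, Jochmans and Weidner leave the selection of $q$, and its effect on inference, open.

This paper asks how powerful a test can be if it does not rely on the rate that the learner actually achieves. We observe iid copies of $Z=(V,W)$, where

$$V\mid W=w\ \sim\ f(v\mid w,\theta,\eta(w)). \tag{1}$$

Here $f$ is known, $\theta$ is scalar, and $\eta$ is an unknown vector valued function. We call a test *honest* if it keeps its level over a large class of nuisance errors, and we measure its power over a smaller class.

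An example shows why honesty need not be ruinous. In a partially linear model with independent standard normal errors, let $\hat\epsilon_1,\hat\epsilon_2$ be the outcome and treatment residuals under the null. Let $u_1,u_2$ be the errors of the two regression fits. The usual score $\hat\epsilon_1\hat\epsilon_2$ has bias $u_1u_2$, of unknown sign. The score $2-(\hat\epsilon_1-\hat\epsilon_2)^2$ has bias $-(u_1-u_2)^2$. A poor learner can only make the second test conservative, while a good learner leaves it with $\sqrt n$ power.

Our first contribution is to identify the best such trade-off in model (1), for every pair of rates off a boundary set (Theorems 1 and 2). The answer involves *half orders* of orthogonality, at which the leading bias term is an even form with a known sign. Suppose that only slow uniform consistency is assumed. The bound then changes only when the true rate crosses $n^{-1/4},n^{-1/8},n^{-1/12},\dots$. Ignorance of the rate costs either one half or three halves of an order.

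Our second contribution is adaptation. Under the conditions of Theorem 1, every half order gives an honest test, so the order affects only power and can be learned from a small subsample (Theorem 3). We also obtain the corresponding result for two nested Hölder classes (Theorem 4). Attainment needs a rank condition throughout. The power bound does not.

Our scores of integer order are the projected scores of Small and McLeish (1989) and Waterman and Lindsay (1996). Bonhomme, Jochmans, Newey and Weidner (2026) and Chernozhukov and Shi (2026) develop higher order corrections in other models. Escanciano and Terschuur (2026) select second order corrections under a variance budget. These methods aim to make the bias negligible, whereas ours allow it to be large. Balakrishnan et al. (2023) introduced the black box formulation of lower bounds that we use, and Jin et al. (2025) derive minimax rates in it for given error levels. Liu et al. (2020) give tests that can refute, but not certify, that a bias is small.

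The two-class criterion comes from Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018). Robins and van der Vaart (2006) obtain adaptation by estimating the error of a fit. One-sided score directions are familiar from mixture models (Lindsay, 1983; Chesher, 1984). Our proofs also borrow priors on fine cells (Robins et al., 2009), interpolation arguments for moments (Wu and Yang, 2020), and products of independent nuisance fits (Newey and Robins, 2018). The new elements are the cone determined by the two rates and the tests that attain its bound.

Section 2 states the results, Section 3 computes examples, and Section 4 concludes. Lemmas and proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\eta\|_\infty=\sup_w\|\eta(w)\|$, $\|\cdot\|_2$ is the $L_2$ norm, and $\|\cdot\|_{C^s}$ is the Hölder norm. $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $x_+=\max(x,0)$. $\mathbb E_{w,t}$ integrates over $V$ under $f(\cdot\mid w,\theta_0,t)$. Constants $C$ do not depend on $n$. "With high probability" means with probability tending to one.

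## 2. MAIN RESULTS

We test $\theta=\theta_0$ against $\theta>\theta_0$ at level $\alpha<1/2$. The point $\theta_0$ is interior to a compact interval $\Theta$. All nuisance functions and estimates take values in a compact convex set $T\subset\mathbb R^{d_\eta}$ with nonempty interior. At $(\theta_0,t)$ define

$$\ell=\frac{\partial_\theta f}{f},\qquad D_\kappa=\frac{\partial_t^\kappa f}{f},\qquad D_u^l=\frac{(u'\partial_t)^lf}{f},$$

where $\kappa$ is a multi-index and $u$ a unit vector. For alternatives $\theta<\theta_0$, replace $\ell$ by $-\ell$ everywhere.

**Assumption A.**

(A1) $f$ is positive, measurable, and infinitely differentiable in $(\theta,t)$ near $\Theta\times T$. For each order there is a function $F(z)\ge1$ such that all derivatives of $f$ in $(\theta,t)$ up to that order are bounded in absolute value by $F(z)f(v\mid w,\theta,t)$. Every moment of $F$ under $f(\cdot\mid w,\theta,t)$ is bounded in $(w,\theta,t)$.

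(A2) For each $q$, the covariance matrix of $(D_\kappa)_{1\le|\kappa|\le q}$ under $\mathbb E_{w,t}$ has eigenvalues bounded away from zero, uniformly in $(w,t)$.

For an integer $q\ge1$, let $\mathcal T_q$ be the span of the $D_u^l$ with $1\le l\le q$. This is also the span of the $D_\kappa$ with $1\le|\kappa|\le q$. For *even* $q$, define the cone

$$\mathcal T_{q-1/2}=\mathcal T_{q-1}+\Big\{\textstyle\sum_i c_iD_{u_i}^q:\ c_i\ge0\Big\}. \tag{2}$$

We obtain nested cones indexed by the orders $\nu=1,\frac32,2,3,\frac72,4,\dots$. The information of order $\nu$ is

$$\mathcal I_\nu(\eta)=\mathbb E\Big[\inf_{H\in\mathcal T_\nu}\mathbb E_{W,\eta(W)}(\ell-H)^2\Big]. \tag{3}$$

$\mathcal I_1$ is the classical efficient information. At half orders, (3) can differ between the two directions of testing.

Let $0\le a_0\le a$, with $a>0$ and $a_0<1/2$. The error bound that the researcher is willing to assume is

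$$\rho_n=n^{-a_0}\ \text{ if }a_0>0,\qquad \rho_n=1/\log n\ \text{ if }a_0=0.$$

Power is evaluated at errors of size $n^{-a}$. Put $j=\lfloor1/(4a)\rfloor$. Call $(a_0,a)$ *regular* if $1/(4a)$ is not an integer and neither $2ja+a_0$ nor $2ja+2a_0$ equals $1/2$. The order of a regular pair is

$$\nu=\begin{cases}2j+\frac32,&2ja+2a_0<\frac12,\\ 2j+1,&2ja+a_0<\frac12<2ja+2a_0,\\ 2j,&\frac12<2ja+a_0.\end{cases} \tag{4}$$

We now construct the test. Let $e_\nu(z,t)$ be $\ell$ minus its projection on the closure of $\mathcal T_\nu$, under $\mathbb E_{w,t}$. This is a finite dimensional least squares problem over a convex cone.

By (A2), each polynomial $P$ of degree at most $q$ determines a unique linear combination $\Psi_q[P]$ of $1$ and $(D_\kappa)_{1\le|\kappa|\le q}$ such that

$$\mathbb E_{w,t+u}\,\Psi_q[P](Z,t)=P(u)+O(\|u\|^{q+1}). \tag{5}$$

Thus $\Psi_q[P]$ estimates a polynomial in the learner's error. With $q=\lceil\nu\rceil$ and $m=2\lfloor q/2\rfloor$, our score is

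$$g_n=e_\nu-\varepsilon_n\Psi_q\big[\|u\|^m\big],\qquad \varepsilon_n=\rho_n^{\,q+1-m}\sqrt{\log n}. \tag{6}$$

Split the sample into a fixed number $K\ge2$ of equal folds $I_k$. Let $\hat\eta_k$ be any estimate computed outside $I_k$, and put $\hat g_i=g_n(Z_i,\hat\eta_k(W_i))$ for $i\in I_k$. Define

$$R_n=\sup\Big\{\prod_inp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\hat g_i\le0\Big\}, \tag{7}$$

with $R_n=0$ if no weights are feasible. This is Owen's (2001) ratio with a moment inequality, as in Canay (2010). We reject when $-2\log R_n>z_\alpha^2$.

Conditions on learners below are imposed under $(\theta_0,\eta_n)$.

**Theorem 1.** *Let Assumption A hold, let $(a_0,a)$ be regular with order $\nu$, and let $\eta_n$ be any sequence with $\liminf\mathcal I_\nu(\eta_n)>0$.*

*(i) If $\max_k\|\hat\eta_k-\eta_n\|_\infty\le\rho_n$ with high probability, then*
$$\limsup_n\ \mathbb P_{\theta_0,\eta_n}\{-2\log R_n>z_\alpha^2\}\le\alpha.$$

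*(ii) If these errors are also at most $n^{-a+o(1)}$ with high probability, then $-2\log R_n\xrightarrow{d}(N(0,1)_+)^2$ under the null. Moreover, for every $\delta>0$,*
$$\mathbb P_{\theta_0+\delta/\sqrt n,\eta_n}\{-2\log R_n>z_\alpha^2\}=\Phi\big(\delta\sqrt{\mathcal I_\nu(\eta_n)}-z_\alpha\big)+o(1).$$

The next theorem shows that no honest test does better. Its second case uses a design condition.

**Assumption B.** $W$ has a density on $[0,1]^d$ that lies between two known positive constants.

**Theorem 2.** *Let (A1) hold and let $(a_0,a)$ be regular with order $\nu$. Let $\bar\eta$ take values in a compact subset of the interior of $T$. Consider either of two cases.*

*(a) The law of $W$ has no atoms, and*
$$\mathcal H_0=\{\eta:\|\eta-\bar\eta\|_\infty\le\rho_n\},\qquad\mathcal H_1=\{\eta:\|\eta-\bar\eta\|_\infty\le n^{-a}\}.$$

*(b) Assumption B holds, $a_0=s_0/d>0$, $a=s/d$, and for some $M>0$,*
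$$\mathcal H_0=\{\eta:\|\eta-\bar\eta\|_{C^{s_0}}\le M\},\qquad\mathcal H_1=\{\eta:\|\eta-\bar\eta\|_{C^s}\le M\}.$$

*If tests $\phi_n$ satisfy $\limsup_n\sup_{\eta\in\mathcal H_0}\mathbb E_{\theta_0,\eta}\phi_n\le\alpha$, then for every $\delta>0$,*
$$\limsup_n\ \inf_{\eta\in\mathcal H_1}\mathbb E_{\theta_0+\delta/\sqrt n,\eta}\,\phi_n\le\Phi\big(\delta\sqrt{\mathcal I_\nu(\bar\eta)}-z_\alpha\big).$$
*If $a>1/4$, the bound applies to the power at $\bar\eta$ itself.*

**Remark 1.** In case (a), $\bar\eta$ is the output of the learner. A method that is valid for all learners with error at most $\rho_n$ must cover the learner that returns $\bar\eta$. Under Assumption A, $\mathcal I_\nu$ is continuous in sup norm. Theorem 1 with $\hat\eta_k=\bar\eta$ therefore attains the bound exactly when $\mathcal I_\nu(\bar\eta)>0$. When $\mathcal I_\nu(\bar\eta)=0$, no honest test has nontrivial worst case power at distance $n^{-1/2}$.

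**Remark 2.** The table compares the benchmark of a known rate with the case where only the bound $1/\log n$ is assumed.

| True exponent $a$ | $(\frac14,\frac12)$ | $(\frac16,\frac14)$ | $(\frac18,\frac16)$ | $(\frac1{10},\frac18)$ | $(\frac1{12},\frac1{10})$ |
|---|---|---|---|---|---|
| Order if $a_0=a$ | 1 | 2 | 3 | 4 | 5 |
| Order if $a_0=0$ | 3/2 | 7/2 | 7/2 | 11/2 | 11/2 |

A researcher who guards against errors $n^{-a_0}$ by ordinary orthogonalization needs an order near $1/(2a_0)$, however good the learner is. That order diverges as $a_0\to0$, while the order in (4) stays bounded.

**Remark 3.** Formula (4) has a simple source. Errors of size $n^{-a}$ can shift their first $2j$ moments by $n^{-1/2}$ in either direction. The null also permits a few errors of size $\rho_n$, whose first $2j$ moments can hide behind those of the small errors. They can shift moment $2j+1$ either way, but can only increase moment $2j+2$. To shift a still higher moment they would have to increase moment $2j+2$ by a detectable amount.

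We next remove the need to know $a$. Take $\rho_n=1/\log n$ and fix an integer $J\ge0$. Choose two disjoint subsamples of size $\lfloor n/\log n\rfloor$, and train $\tilde\eta$ on the first. On the second, average

$$\Psi_{2i+2}\big[\|u\|^{2i+2}\big](Z,\tilde\eta(W)),\qquad i=0,\dots,J.$$

Let $\hat\jmath$ be the first $i$ whose average is at most $n^{-1/2}\log n$, or $J$ if there is none. Apply (7) to the whole sample with order $2\hat\jmath+\frac32$.

**Theorem 3.** *Let Assumption A hold and let $\liminf\mathcal I_{2J+3/2}(\eta_n)>0$.*

*(i) If $\max_k\|\hat\eta_k-\eta_n\|_\infty\le1/\log n$ with high probability, the selected test has asymptotic level at most $\alpha$.*

*(ii) Suppose $1/(4a)$ is not an integer and $j=\lfloor1/(4a)\rfloor\le J$. Suppose that, with high probability, $\tilde\eta$ and all $\hat\eta_k$ have sup norm errors at most $n^{-a+o(1)}$. If $j\ge1$, suppose also that $\|\tilde\eta-\eta_n\|_2\ge n^{-a-o(1)}$ with high probability. Then the conclusions of Theorem 1(ii) hold with $\nu=2j+\frac32$.*

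**Remark 4.** Part (ii) needs the error to have a definite polynomial order. Otherwise the selected test stays honest but may lose power. One can instead run all $J+1$ tests at level $\alpha/(J+1)$ and reject if any does. By Theorem 1, this keeps $\sqrt n$ power whenever the error is at most $n^{-a}$ for some $a>1/(4J+4)$, boundary exponents included. Honest confidence sets follow by inverting the tests for the two directions, each at level $\alpha/2$.

Finally, let $\mathcal H(s)=\{\eta:\|\eta\|_{C^s}\le M\}$.

**Theorem 4.** *Let Assumptions A and B hold. Let $(s_0/d,s/d)$ be regular with order $\nu$, where $s_0>0$, and let $\inf_{\mathcal H(s_0)}\mathcal I_\nu>0$. Suppose that, for some $c>0$, a pilot learner has sup norm error at most $n^{-c}$ with high probability, uniformly over $\mathcal H(s_0)$.*

*Then (7), computed with the score (10) of the Appendix, has asymptotic level at most $\alpha$ uniformly over $\mathcal H(s_0)$. The conclusions of Theorem 1(ii) hold along every sequence in $\mathcal H(s_0)\cap\mathcal H(s)$.*

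**Remark 5.** This matches Theorem 2(b) as the neighborhoods there shrink. The effective error is $n^{-s/d}$, which is smaller than the estimation rate $n^{-s/(2s+d)}$. No smoothness of the design density is used. In the examples below, $\eta$ is a smooth function of conditional means under the null, so regressograms serve as pilots.

## 3. APPLICATIONS

### 3.1. Partially linear model

Let
$$Y=\theta X+h(W)+\sigma_1\epsilon_1,\qquad X=\pi(W)+\sigma_2\epsilon_2,$$
with known $\sigma_1,\sigma_2$. The errors are standard normal and independent of each other and of $W$. The nuisance function is $\eta=(h,\pi)$. The $D_\kappa$ are multiples of products of Hermite polynomials, so Assumption A holds.

The classical efficient score is $(\sigma_2/\sigma_1)\epsilon_1\epsilon_2$. The one-sided part of $\mathcal T_{3/2}$ consists of
$$c_{11}(\epsilon_1^2-1)+2c_{12}\epsilon_1\epsilon_2+c_{22}(\epsilon_2^2-1)$$
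with $(c_{il})$ positive semidefinite. Its squared distance from $\pm\epsilon_1\epsilon_2$ is
$$\min_c\{2c_{11}^2+2c_{22}^2+(1\mp2c_{12})^2\}=\min_x\{x^2+(1-x)^2\}=\tfrac12.$$
Hence, in both directions,
$$\mathcal I_{3/2}=\tfrac12\mathcal I_1,\qquad\mathcal I_2=0.$$

The optimal score for $\theta>\theta_0$ is proportional to $2-(\epsilon_1-\epsilon_2)^2$, the score of the Introduction. Uniform $\sqrt n$ power is impossible when $a<1/4$. Nevertheless a test can be valid for such learners and keep half of the information whenever $a>1/4$. It cannot keep more, even if the learner is exactly right.

### 3.2. Treatment effects

Keep the outcome equation, but let $X$ be Bernoulli with propensity score $\pi(W)$ bounded away from zero and one. Then $D_{\pi\pi}=0$, so (A2) fails, but Theorem 2 still applies.

Modulo $\mathcal T_1$, the score is $\pi(1-\pi)D_{h\pi}$. The second derivative in direction $(x,\pm1/x)$ is $x^2D_{hh}\pm2D_{h\pi}$. Letting $x\to0$ gives $\mathcal I_{3/2}=0$ in both directions.

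So a test that is honest for some $a_0<1/4$ has trivial local power, even with a perfect learner. This agrees with the lower bounds of Robins et al. (2009) and Jin et al. (2025). The contrast with Section 3.1 arises because the dispersion of a binary treatment does not reveal errors in its mean.

### 3.3. Partially log-linear model

Let $Y\mid X,W$ be Poisson with mean $\mu=\exp(\theta X+\xi(W))$. Let $X=\pi(W)+\sigma\epsilon$, with $\sigma$ known and $\epsilon$ standard normal and independent of $W$.

A polynomial in $Y$ and $e^{C|X|}$ is an envelope. Each $D_\kappa$ is a polynomial in $Y$ with constant leading coefficient, times a Hermite polynomial in $\epsilon$. Linear independence and compactness give (A2).

Write $M_i=\mathbb E[\mu^i\mid W]$. Modulo $\mathcal T_1$, the three second derivatives are proportional to
$$(Y-\mu)^2-Y,\qquad(Y-\mu)(\epsilon-\theta_0\sigma),\qquad\epsilon^2-1.$$
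These are orthogonal, with conditional variances $2M_2$, $M_1$ and $2$. The efficient score is $\sigma$ times the middle one. The minimization of Section 3.1 becomes $\min_x\{\sqrt{M_2}\,x^2+M_1(1-x)^2\}$. Since $\sqrt{M_2}=M_1e^{\theta_0^2\sigma^2/2}$,
$$\mathcal I_{3/2}=\frac{\mathcal I_1}{1+e^{-\theta_0^2\sigma^2/2}},\qquad\mathcal I_2=0$$
in both directions. For an accurate learner, honesty costs half of the information at $\theta_0=0$ and less elsewhere.

### 3.4. Binary response

Let $\mathbb P(Y=1\mid X,W)=\Lambda(\theta X+\xi(W))$, where $\Lambda$ is logistic and $\theta_0>0$. The dose $X$ is independent of $W$ and has a known law with bounded, infinite support.

Here $\ell=X(Y-\Lambda)$ and $D_l=(Y-\Lambda)P_l(\Lambda)$, where $P_l$ has degree $l-1$ and leading coefficient $(-1)^{l-1}l!$. So Assumption A holds, and
$$\mathcal I_q=\mathbb E\min_{\deg P<q}\mathbb E\big[\Lambda(1-\Lambda)\{X-P(\Lambda)\}^2\mid W\big].$$
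This is positive for every $q$, because the logit function agrees with no polynomial on an infinite compact subset of $(0,1)$. Honest tests with $\sqrt n$ power therefore exist at every polynomial rate.

The half orders can be computed as well. Let $q$ be even, and let $Q$ be the monic orthogonal polynomial in $\Lambda$ of degree $q-1$ for this weighted inner product. Interpolate $X=(\operatorname{logit}\Lambda-\xi)/\theta_0$ at the zeros of $Q$. Odd derivatives of the logit are positive, so the remainder is $Q$ times a positive function. Hence $X$ has positive inner product with $Q$, and $\mathbb E_{w,t}[e_{q-1}D_q]<0$. It follows that
$$\mathcal I_{q-1/2}=\mathcal I_{q-1}\ \text{ against }\theta>\theta_0,\qquad\mathcal I_{q-1/2}=\mathcal I_q\ \text{ against }\theta<\theta_0.$$
In particular, when $a>1/4$, honesty is free for tests against larger effects.

For the probit link, $-\theta_0\ell=D_2+\xi D_1$. Then $\mathcal I_{3/2}=\mathcal I_1$ against larger effects, but $\mathcal I_{3/2}=0$ against smaller ones.

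## 4. CONCLUDING REMARKS

In smooth conditional likelihood models that satisfy the rank condition and have positive information, a rate assumption can be replaced by slow uniform consistency. Formulas (3) and (4) give the exact cost in local power.

The results concern a scalar parameter and sup norm errors with a common exponent across components. They use the conditional likelihood to detect the learner's error, so the known variances in Sections 3.1 and 3.3 are substantive assumptions. We have not found the sharp constants at boundary exponents, and we have not studied finite sample performance.

## APPENDIX A. LEMMAS

**Lemma 1.** *Under Assumption A, uniformly in $w,t,t'$,*
$$|e_\nu|\le CF,\qquad|e_\nu(z,t)-e_\nu(z,t')|\le CF^2\|t-t'\|,$$
$$\mathbb E_{w,t}e_\nu=0,\qquad\mathbb E_{w,t}[e_\nu\ell]=\mathbb E_{w,t}e_\nu^2.$$
*Also, (5) holds and $|\Psi_q[u^\kappa]|\le CF$. For $\|u\|\le1$ with $t+u\in T$, the bias $b(u)=\mathbb E_{w,t+u}\,g_n(Z,t)$ satisfies*
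$$b(u)\le C\|u\|^{q+1}-\varepsilon_n\|u\|^m,\qquad|b(u)|\le C\big(\|u\|^{\lfloor\nu\rfloor+1}+\varepsilon_n\|u\|^m\big). \tag{8}$$
*For fixed $J\ge q$, its Taylor polynomial of degree $J$ has bounded coefficients and no linear term. That polynomial differs from $b$ by $O(\|u\|^{J+1})$ and satisfies (8) for all $\|u\|\le1$.*

**Lemma 2.** *Let Assumption A hold, and let $\mathcal I_n=\mathcal I_\nu(\eta_n)$ be bounded away from zero. Write $e(z)=e_\nu(z,\eta_n(w))$, and let $P$ be the law of $Z$ under $(\theta_0,\eta_n)$. Suppose (7) uses on fold $k$ a function $\hat g^{(k)}$ built from the other folds, with $\|\hat g^{(k)}-e\|_2=o_p(1)$. Put*
$$G_n=n^{-1/2}\sum_ie(Z_i),\qquad B_n=\frac{\sqrt n}{K}\sum_k\int\hat g^{(k)}dP.$$
*If $(B_n)_+=o_p(1)$, then*
$$\sqrt{-2\log R_n}=(G_n+B_n)_+/\sqrt{\mathcal I_n}+o_p(1), \tag{9}$$
*and the conclusion of Theorem 1(i) holds. If $B_n=o_p(1)$, the conclusions of Theorem 1(ii) hold.*

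The *generators* of $\mathcal T_\nu$ are $\pm D_u^l$ for $1\le l\le\lfloor\nu\rfloor$, together with $+D_u^{\lceil\nu\rceil}$ if $\nu$ is a half order.

**Lemma 3.** *Let $(a_0,a)$ be regular with order $\nu$ and $a_0>0$. Put $\rho=n^{-a_0}$ and $r=n^{-a}$. For each generator $\pm D_u^l$ there is a finitely supported signed measure $\sigma_n$ on the ball of radius $\rho$ such that:*

*(i) its total mass is zero and its total variation tends to zero;*

*(ii) its negative part is supported in the ball of radius $r$;*

*(iii) for some probability measure $\varpi_n$ on the ball of radius $\rho$ and all smooth $\varphi$,*
$$\int\varphi\,d\sigma_n=\pm n^{-1/2}\int(u'\partial)^l\varphi\,d\varpi_n.$$

## APPENDIX B. PROOFS

### Theorem 1

*Proof.* Take $\hat g^{(k)}(z)=g_n(z,\hat\eta_k(w))$. By Lemma 1, with high probability,
$$\|\hat g^{(k)}-e\|_2\le C(\rho_n+\varepsilon_n)\to0.$$
For $\|u\|\le\rho_n$, (6) and (8) give
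$$b(u)\le\|u\|^m\rho_n^{\,q+1-m}\big(C-\sqrt{\log n}\big),$$
which is nonpositive for large $n$. Thus $B_n\le0$ with high probability, and Lemma 2 gives (i).

Under (ii), write $r=n^{-a+o(1)}$ for the error bound. With high probability,
$$|B_n|\le C\sqrt n\,\big(r^{\lfloor\nu\rfloor+1}+\varepsilon_nr^m\big).$$
In the three cases of (4), the bracket is at most $n^{-x+o(1)}$, with $x$ equal to $(2j+2)a$, $2ja+2a_0$ and $2ja+a_0$ respectively. In each case $x>1/2$. Hence $B_n=o_p(1)$, and Lemma 2 gives (ii). □

### Lemma 1

*Proof.* Let $|y(z)|\le CF(z)$. Taylor's formula with integral remainder and (A1) give
$$\mathbb E_{w,t+u}\,y=\sum_{|\kappa|\le J}\mathbb E_{w,t}[yD_\kappa]\frac{u^\kappa}{\kappa!}+O(\|u\|^{J+1}),$$
where $D_0=1$. Taking $y=1$ shows that the other $D_\kappa$ have mean zero. The same argument applies to $\ell$.

Stack the $D_\kappa$ with $1\le|\kappa|\le q$ in a vector $D$. Put $\Gamma=\mathbb E_{w,t}DD'$ and $c=\mathbb E_{w,t}D\ell$. Then $\Psi_q[1]=1$ and $\Psi_q[u^\kappa]=\kappa!(\Gamma^{-1}D)_\kappa$ satisfy (5) and the envelope bound.

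We have $e_\nu=\ell-x'D$, where $x$ minimizes $x'\Gamma x-2x'c$ over a closed convex cone that does not depend on $(w,t)$. By (A2), $x$ is bounded. Adding the variational inequalities for two pairs $(\Gamma,c)$ and $(\tilde\Gamma,\tilde c)$ gives
$$\|x-\tilde x\|\le C\big(\|\Gamma-\tilde\Gamma\|+\|c-\tilde c\|\big).$$
By (A1), $\Gamma$ and $c$ are Lipschitz in $t$, and $D$ and $\ell$ have Lipschitz constants $CF^2$. This proves the bounds on $e_\nu$.

The residual of a projection on a convex cone is orthogonal to the projection. It also has nonpositive inner product with every element of the cone. The first fact gives $\mathbb E_{w,t}[e_\nu\ell]=\mathbb E_{w,t}e_\nu^2$. By the second, the expansion with $y=e_\nu$ has no terms of degree at most $\lfloor\nu\rfloor$, and its term of degree $q$ is nonpositive. Combining this with (5) gives (8), both for $b$ and for its Taylor polynomials. There is no linear term because $\nu\ge1$ and $m$ is even. □

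### Lemma 2

*Proof.* Apply Chebyshev's and Markov's inequalities on each fold, conditionally on the other folds. They give
$$S_n:=n^{-1/2}\sum_i\hat g_i=G_n+B_n+o_p(1),\qquad n^{-1}\sum_i\{\hat g_i-e(Z_i)\}^2=o_p(1).$$
Since $|e|\le CF$, it follows that $\max_i|\hat g_i|=o_p(\sqrt n)$ and $n^{-1}\sum_i\hat g_i^2=\mathcal I_n+o_p(1)$. Also $(S_n)_+=O_p(1)$.

If $S_n\le0$, uniform weights are feasible and $R_n=1$. Suppose $S_n>0$. Uniformly over bounded $\lambda$,
$$\sum_i\log(1+\lambda\hat g_i/\sqrt n)=\lambda S_n-\lambda^2\mathcal I_n/2+o_p(1).$$
The left side is concave. So with high probability it has an interior maximizer $\hat\lambda>0$, and its maximum is $S_n^2/(2\mathcal I_n)+o_p(1)$.

By the first order condition, the weights $p_i=\{n(1+\hat\lambda\hat g_i/\sqrt n)\}^{-1}$ are feasible. They are optimal, because the arithmetic–geometric mean inequality gives $\prod_inp_i(1+\hat\lambda\hat g_i/\sqrt n)\le1$ for all feasible weights. This proves (9).

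Lyapunov's theorem gives $G_n/\sqrt{\mathcal I_n}\xrightarrow{d}N(0,1)$, and the null statements follow. By (A1), the log likelihood ratio of $\theta_0+\delta/\sqrt n$ to $\theta_0$ is
$$\delta n^{-1/2}\sum_i\ell_i-\delta^2\mathbb E\ell^2/2+o_p(1).$$
Since $\mathbb E[e\ell]=\mathcal I_n$, Le Cam's third lemma, applied along subsequences, gives the power. □

### Lemma 3

*Proof.* For distinct real nodes $x_0,\dots,x_l$, the Hermite–Genocchi formula for divided differences states that
$$\sum_{i=0}^l\frac{l!\,\varphi(x_iu)}{\prod_{i'\ne i}(x_i-x_{i'})}=\int(u'\partial)^l\varphi\,d\varpi,$$
where $\varpi$ is a probability measure on the segment spanned by the points $x_iu$. Let $\sigma_n$ be $\pm n^{-1/2}$ times the measure on the left. It has mass zero and satisfies (iii).

Call $ir/(4j+1)$, for $i=0,\dots,2j$, the inner nodes. They lie in $[0,r/2]$, and $r\le\rho$.

- For $l\le2j$, use the first $l+1$ inner nodes, with either sign. The total variation is $O(n^{-1/2}r^{-l})$.
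- For $l=2j+1$, use all inner nodes and $\rho$. The weight at $\rho$ is positive, and the total variation is $O(n^{-1/2}r^{-2j}\rho^{-1})$. Since $l$ is odd, the negative generator is obtained by replacing $u$ with $-u$.
- For $l=2j+2$, use all inner nodes and $\pm\rho$. Both outer weights are positive, because the denominator at $-\rho$ has an even number of negative factors. The total variation is $O(n^{-1/2}r^{-2j}\rho^{-2})$.

By (4) and $2ja<1/2$, the total variation tends to zero for every generator of $\mathcal T_\nu$. □

### Theorem 2

*Proof.* If $a_0=0$, replace it by a small positive exponent. This shrinks $\mathcal H_0$ and leaves $\nu$ unchanged. In case (b), multiply both exponents by $1+2\gamma$, with $\gamma>0$ so small that the pair stays regular with the same $j$ and $\nu$. Let $\rho$ and $r$ correspond to the resulting exponents. Put $\theta_n=\theta_0+\delta/\sqrt n$ and fix $\omega>0$.

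*Step 1: directions.* The infimum in (3) may be restricted to a countable family of nonnegative combinations of generators. At each $w$, select the best member of a large finite subfamily that contains zero. By dominated convergence, we obtain finitely many generators $H_i$ and simple functions $c_i\ge0$ with
$$\mathbb E\Big(\delta\ell-\sum_ic_i(W)H_i\Big)^2<\delta^2\mathcal I_\nu(\bar\eta)+\omega$$
at $(\theta_0,\bar\eta)$. In case (b), approximation in $L_2$ lets us take the $c_i$ continuous and nonnegative.

*Step 2: priors.* In case (a), partition the covariate space into cells $A$ of probability at most $n^{-3}$, on which the $c_i$ are constant. Let $\chi_A$ be the indicator of $A$.

In case (b), use cubes of side $1/\lceil n^{(1+\gamma)/d}\rceil$. Let $\chi_A$ be a rescaled smooth bump supported inside $A$, with values in $[0,1]$. It equals one except on a fraction $\omega'$ of $A$.

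Pick $w_A\in A$ and put $\sigma_A=\sum_ic_i(w_A)\sigma_{n,i}$, with $\sigma_{n,i}$ from Lemma 3. Complete its positive and negative parts to probability measures $\mu_{0A}$ and $\mu_{1A}$ by adding mass at the origin. Then $\mu_{0A}-\mu_{1A}=\sigma_A$, and the two measures live on the balls of radii $\rho$ and $r$.

Draw the $U_A$ independently and set
$$\eta=\bar\eta+\sum_AU_A\chi_A.$$
Under the null use $\theta_0$ and $U_A\sim\mu_{0A}$. Under the alternative use $\theta_n$ and $U_A\sim\mu_{1A}$.

For large $n$, these priors are supported on $\mathcal H_0$ and $\mathcal H_1$. In case (b), this is because the relevant Hölder norms of the perturbations are $O(n^{-\gamma s_0/d})$ and $O(n^{-\gamma s/d})$. If $a>1/4$, the only inner node is zero, so the alternative prior is the point mass at $\bar\eta$.

*Step 3: likelihood ratio.* Condition on the covariates, whose law is the same under both hypotheses. In case (a), with high probability no cell contains two observations. In case (b), the fraction of observations that share a cell is $O_p(n^{-\gamma})$. The probability that some cell contains more than $N_0$ observations is $O(n^{1-\gamma N_0})$. We may therefore assume that all cell counts are bounded by a constant.

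For an occupied cell, define
$$f_A(\theta,u)=\prod_{i:W_i\in A}f\big(V_i\mid W_i,\theta,\bar\eta(W_i)+u\chi_A(W_i)\big),\qquad F_A=\max_{i:W_i\in A}F(Z_i).$$
The cells are independent under both mixtures. The likelihood ratio is $L_n=\prod_A(1+\xi_A)$, where
$$\xi_A=\frac{\int\{f_A(\theta_n,u)-f_A(\theta_0,u)\}\,d\mu_{1A}-\int f_A(\theta_0,u)\,d\sigma_A}{\int f_A(\theta_0,u)\,d\mu_{0A}}.$$

Let $\tilde\xi_A=\xi_A\mathbb I\{F_A\le1/\rho\}$. All moments of $F$ are bounded and $\rho$ is polynomially small. Hence the excluded event has probability $O(n^{-3})$ under both mixtures. Writing $\mathbb E_0$ for expectation under the null mixture, we get $\mathbb E_0\tilde\xi_A=O(n^{-3})$.

On the retained event, (A1) gives
$$f_A(\theta,u)/f_A(\theta_0,0)=\exp\{O(\rho F_A)\}$$
for $\|u\|\le\rho$ and $\theta$ between $\theta_0$ and $\theta_n$. Lemma 3(iii) then gives $|\tilde\xi_A|\le Cn^{-1/2}F_A^{C}$.

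If $A$ contains a single observation and $\chi_A=1$ there, the same expansion gives, on the retained event,
$$\sqrt n\,\xi_A=\delta\ell-\sum_ic_i(w_A)H_i+O(\rho F^C).$$
The fraction of observations not of this kind is at most $C\omega'+o_p(1)$. Choose $\omega'$ small. By the law of large numbers, with high probability,
$$v_n:=\sum_A\mathbb E_0\tilde\xi_A^2\le v:=\delta^2\mathcal I_\nu(\bar\eta)+2\omega.$$

Moreover, $\sum_A\mathbb E_0|\tilde\xi_A|^3=O(n^{-1/2})$ and $\sum_A\mathbb E_0\tilde\xi_A^4=O(n^{-1})$. Thus
$$\log L_n=\sum_A\tilde\xi_A-v_n/2+o_p(1).$$
By Lyapunov's theorem, its conditional law is within $o(1)$ of $N(-v_n/2,v_n)$ in the bounded Lipschitz metric.

*Step 4: power.* Now average over the covariates as well. For each $\lambda>0$,
$$\mathbb E_1\phi_n\le\lambda\mathbb E_0\phi_n+1-\mathbb E_0\min(L_n,\lambda).$$
Let $N$ be standard normal. The function $1-\mathbb E\min(e^{\sqrt vN-v/2},\lambda)$ is nondecreasing in $v$. Therefore
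$$\limsup_n\mathbb E_1\phi_n\le\inf_{\lambda>0}\big\{\lambda\alpha+\mathbb E(e^{\sqrt vN-v/2}-\lambda)_+\big\}=\Phi(\sqrt v-z_\alpha),$$
where the equality is the Neyman–Pearson lemma for a normal shift. The infimum of the power over $\mathcal H_1$ is at most $\mathbb E_1\phi_n$. Let $\omega\to0$. □

### Theorem 3

*Proof.* For each of the $J+1$ orders, the proof of Theorem 1(i) gives
$$\sqrt{-2\log R_n}\le(G_n)_+/\sqrt{\mathcal I_n}+o_p(1).$$
Deleting the two selection subsamples changes $G_n$ by $o_p(1)$, since they contain $o(n)$ observations. The remaining sum is independent of $\hat\jmath$. Hence
$$\mathbb P\{\hat\jmath=i,\ \text{reject}\}\le\alpha\,\mathbb P\{\hat\jmath=i\}+o(1).$$
Summing over $i$ proves (i).

For (ii), condition on $\tilde\eta$. By (5), the $i$th average equals
$$(1+o_p(1))\int\|\tilde\eta-\eta_n\|^{2i+2}dP+O_p\big(\sqrt{\log n/n}\big).$$
For $i<j$, Jensen's inequality bounds the integral below by $n^{-2ja-o(1)}$, which is polynomially larger than the threshold. For $i=j$, the integral is $o_p(n^{-1/2})$. Thus $\hat\jmath=j$ with high probability. By contiguity, the same holds under local alternatives. Apply Theorem 1(ii). □

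### Theorem 4

*Proof. Step 1: construction.* Choose $\gamma>0$ so small that $(1-\gamma)(s_0/d,s/d)$ is regular with the same $j$ and $\nu$. Put
$$\rho_n=n^{-(1-\gamma)s_0/d},\qquad r_n=n^{-(1-\gamma)s/d},$$
and use this $\rho_n$ in (6). Partition $[0,1]^d$ into cubes of side $h=1/\lceil n^{(1-\gamma)/d}\rceil$.

Replace the pilot on each cube by its value at the center. When trained on a fixed fraction of the sample, this version has error at most $\tau=n^{-c'}$ with high probability, for some $c'>0$ that does not depend on the fraction. Choose $J\ge q$ with $\tau^{J+1}=o(1/n)$.

Fix a fold and divide its complement into equal parts $0,\dots,J$. Train the piecewise constant pilot $\tilde\eta$ on part $0$, and put $\Delta=\eta_n-\tilde\eta$. All functions $\Psi_J$ below are evaluated at $t=\tilde\eta(w)$. By (5), the vector $\tilde Y$ with coordinates $\Psi_J[u_i]$ has conditional mean $\Delta(W)+O(\tau^{J+1})$.

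For each part $l\ge1$ and each cube, take the first $N=\lfloor c_1nh^d\rfloor$ observations in the cube. Regress $\tilde Y$ on the polynomials of degree at most $\lceil s\rceil$ in the rescaled coordinates, and call the fit $\hat v_l$. Set it to zero if there are too few observations, or if the sample Gram matrix has an eigenvalue below $c_2$.

By Assumption B and the Chernoff and Hoeffding inequalities, small constants $c_1,c_2$ make each of these failures have probability at most $Ce^{-N/C}$. Note that $N\asymp n^\gamma$.

Let $b_w$ be the Taylor polynomial of degree $J$ in Lemma 1, at $t=\tilde\eta(w)$. Form $\hat b_w$ from it by the substitution
$$u_{i_1}\cdots u_{i_p}\ \longmapsto\ \prod_{l=1}^p\{u_{i_l}-\hat v_{l,i_l}(w)\}$$
in every monomial, with its factors in a fixed order. Each factor uses a different part of the sample. The score on the fold is
$$\hat g^{(k)}(z)=g_n(z,\tilde\eta(w))+\Psi_J[\hat b_w-b_w](z,\tilde\eta(w)). \tag{10}$$

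*Step 2: the local fits.* Condition on the pilot and on the cube labels in parts $1,\dots,J$. Work on the event that $\|\Delta\|_\infty\le\tau$ and every cube has enough observations. The fits are then independent across cubes and iid across $l$. Put
$$x=\Delta-\mathbb E\hat v_l,\qquad\zeta_l=\hat v_l-\mathbb E\hat v_l.$$

When the Gram matrix passes the check, the least squares weights reproduce polynomials and have bounded absolute sum. On each cube, $\Delta$ is $\eta_n$ minus a constant. Taylor approximation therefore gives
$$\|x\|_\infty\le C\rho_n\ \text{ on }\mathcal H(s_0),\qquad\|x\|_\infty\le C(r_n+n^{-1})\ \text{ on }\mathcal H(s_0)\cap\mathcal H(s).$$

On the same event, the fitted coefficients differ from the population regression coefficients by a bounded matrix times an average of $N$ independent centered terms. Hence $\mathbb E\sup_{w\in A}\|\zeta_l(w)\|^2\le C/N$ for every cube $A$.

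In particular, $\sup_w\mathbb E\|\hat v_l(w)\|^2\to0$. Each coefficient of $\hat b_w-b_w$ is a bounded combination of nonempty products of independent fits, so it tends to zero in mean square. With Lemma 1, this gives $\|\hat g^{(k)}-e\|_2=o_p(1)$.

*Step 3: the bias.* By (5) and Lemma 1,
$$\int\hat g^{(k)}dP=\int\hat b_w(\Delta(w))\,dP(w)+O_p(\tau^{J+1}).$$
Because the $J$ fits are iid, the integral on the right has conditional mean exactly $\int b_w(x(w))\,dP(w)$.

To bound its variance, write $\Delta-\hat v_l=x-\zeta_l$ and expand. The polynomial $b_w$ has no linear term. So every random term contains either two independent factors $\zeta_l$, or one such factor and a factor $x$. Each cube has probability $O(h^d)$, and the cubes contribute independently. The variance is therefore at most
$$Ch^d\big(\rho_n^2/N+1/N^2\big)=o(1/n).$$
Consequently,
$$\sqrt n\int\hat g^{(k)}dP=\sqrt n\int b_w(x(w))\,dP(w)+o_p(1).$$

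Since $\|x\|_\infty\le C\rho_n$, (6) and (8) make the integrand on the right nonpositive for large $n$. Thus $(B_n)_+=o_p(1)$ along every sequence in $\mathcal H(s_0)$. If the sequence also lies in $\mathcal H(s)$, the second bound in (8) gives $B_n=o_p(1)$, exactly as in Theorem 1. Lemma 2 completes the proof. □

## REFERENCES

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K., and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

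Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 32.

Canay, I. A. (2010). EL inference for partially identified models: Large deviations optimality and bootstrap validity. *Journal of Econometrics*, 156.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica*, 52.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

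Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics*, 11.

Liu, L., Mukherjee, R., and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, 35.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Qiu, C. Cross-fitted empirical likelihood on high dimensional semiparametric models. Working paper, London School of Economics.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

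Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*, 34.

Small, C. G. and McLeish, D. L. (1989). Projection as a method for increasing sensitivity and eliminating nuisance parameters. *Biometrika*, 76.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.
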